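# ON IDENTIFICATION OF ALTERNATIVES AND BAHADUR OPTIMALITY OF CHARACTERIZATION TESTS FOR THE PARETO DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volkova's tests for the Pareto law are functionals of a P–P plot, which compares the ratio of the two largest of $k$ observations with a single observation. We prove that for every $k$ the limiting plot also identifies the alternative, up to a power transformation and among all absolutely continuous laws, if the logarithm of the observation has a log-concave density vanishing at most polynomially at zero. The limits of the integral statistics of orders $k\in M$ have the same property iff $\sum_{k\in M}1/k=\infty$. A test built from these statistics alone attains the Kullback–Leibler bound at every such alternative, however distant from the null hypothesis.

## 1 Introduction

Write $\mathcal P$ for the set of Pareto distribution functions (d.f.'s)
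$$F(x)=1-x^{-\lambda},\qquad x\ge1,\ \lambda>0,$$
and $\mathcal A$ for the set of all absolutely continuous d.f.'s on $[1,\infty)$. A sample $X_1,\dots,X_n$ from $F\in\mathcal A$ is used to test $H_0:F\in\mathcal P$.

Under $H_0$ the ratio of order statistics $X_{(k,k)}/X_{(k-1,k)}$ is distributed as $X_1$ for each $k\ge2$. Let $H$ be the d.f. of this ratio, $H_n$ its $U$-empirical version and $F_n$ the empirical d.f., the last two defined with strict inequalities. Volkova [20] proposed the statistics
$$I_n^{(k)}=\int_1^\infty (H_n-F_n)\,dF_n,\qquad D_n^{(k)}=\sup_{t\ge1}|H_n(t)-F_n(t)|$$
and computed their local Bahadur efficiencies. The case $k=2$ had been treated in [14]. Surveys are given in [12], [13], and a recent related test is studied in [3].

Consider the P–P plot
$$\varphi_k(u;F)=H(F^{-1}(u)),\qquad 0<u<1 .$$
Almost surely, $D_n^{(k)}\to\sup_u|\varphi_k(u;F)-u|$ and
$$I_n^{(k)}\to b_k(F):=\int_0^1(\varphi_k(u;F)-u)\,du .$$
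The characterization in [20] says that a diagonal plot identifies the Pareto family. We ask whether the other plots identify their distributions too. In statistical terms, do the statistics $I_n^{(2)},I_n^{(3)},\dots$ together lose any information about the alternative?

Write $\tilde F\sim F$ if $\tilde F(x)=F(x^c)$ for some $c>0$. Such d.f.'s have the same plots, so identification is possible only up to this relation.

Let $\mathcal L$ consist of those $F\in\mathcal A$ for which $G(y)=F(e^y)$ has a log-concave density and, for some constant $A$,
$$G(2y)\le A\,G(y),\qquad y>0. \tag{1}$$
This class contains $\mathcal P$. It also contains the log-Weibull and the first Ley–Paindaveine alternatives of [20] for all $\theta\ge0$. Further examples arise when $\ln X$ is half-normal, uniform on $[0,a]$, or gamma with shape at least one.

**Theorem 1.** *Let $k\ge2$, $F\in\mathcal L$ and $\tilde F\in\mathcal A$. Then $\varphi_k(\cdot\,;\tilde F)=\varphi_k(\cdot\,;F)$ iff $\tilde F\sim F$.*

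No shape, moment or smoothness condition is imposed on the density of $\tilde F$.

Earlier results concern particular plots. The diagonal case goes back to Puri and Rubin [15] and Rossberg [17]. It reduces to the integrated Cauchy equation, solved by Lau and Rao [10], and this reduction needs the plot to be linear. If $\ln X$ is uniform, the plot is $1-(1-u)^k$, and the theorem characterizes the uniform law by equidistribution of the top spacing and the minimum. For $k=2$ this is due to Shimizu and Huang [18]; see also [7], [9]. An analogous equation for sums, $f(Y_1+Y_2)\stackrel d=f(Y_1)+f(Y_2)$, is solved in [1] for exponential $Y_i$ and smooth monotone $f$, and for other laws under sub- or superadditivity assumptions. We know of no earlier identification result for a nonparametric class of plots.

Theorem 1 is proved in Section 2 by a minimum principle for the derivative of the monotone map between the two laws. We then find which sets of integral statistics identify $F$, construct from them a test that is Bahadur optimal on all of $\mathcal L$, and consider local optimality outside $\mathcal L$.

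## 2 P–P plot of the ratio $X_{(k,k)}/X_{(k-1,k)}$

Fix $k$ and pass to logarithms. Let $Y$ have d.f. $G(y)=F(e^y)$, where $F\in\mathcal L$. By (1), its density $g$ can be taken positive exactly on an interval $(0,\beta)$, $\beta\le\infty$. Let $Z$ have d.f. $Q(z)=\tilde F(e^z)$, density $q$ and right endpoint $\omega\le\infty$. Put $G_*=G^{k-1}$ and $Q_*=Q^{k-1}$, with densities $g_*$ and $q_*$. A bar denotes the survival function.

We use the following standard consequences of log-concavity.

- The density $g_*$ is log-concave. Both $g$ and $g_*$ are bounded, and they are continuous on $(0,\beta)$.
- The hazard rate $g/\bar G$ is nondecreasing.
- The functions $J=g\circ G^{-1}$ and $J_*=g_*\circ G_*^{-1}$, set equal to zero at $0$ and $1$, are concave on $[0,1]$.

The top spacing $Z_{(k,k)}-Z_{(k-1,k)}$ has survival function and density
$$\bar H_Z(t)=k\int\bar Q(t+z)q_*(z)\,dz,\qquad h_Z(t)=k\int q(t+z)q_*(z)\,dz,\qquad t\ge0. \tag{2}$$
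Define $H_Y$ and $h_Y$ in the same way. The function $h_Y$ is continuous and positive on $[0,\beta)$. Truncating $q$ represents $h_Z$ as an increasing limit of continuous functions. Hence $h_Z$ is lower semicontinuous, with values in $[0,\infty]$. Clearly $h_Z(0)>0$.

### 2.1 An isoperimetric lemma

Let $Y_*$ have d.f. $G_*$ and be independent of $Y$. For an increasing function $\gamma$ put
$$m(\gamma)=\mathbb P(Y>\gamma(Y_*)),\qquad \ell(\gamma)=\int g(\gamma(y))\,g_*(y)\max\{1,\gamma'(y)\}\,dy,$$
where the event and the integral are restricted to the domain of $\gamma$. For the line $\gamma(y)=y+x$ with $x\ge0$, these quantities equal $\bar H_Y(x)/k$ and $h_Y(x)/k$.

The following lemma is an auxiliary tool. It is akin to the inequality for down-sets of Bollobás and Leader [4], and its single-crossing step is familiar from the theory of dispersive order [11].

**Lemma 1.** *Let $0<\alpha\le\beta$, and let $\gamma:[0,\alpha)\to[0,\beta)$ be strictly increasing and locally absolutely continuous, with $\gamma(\alpha-)=\beta$. If $k\,m(\gamma)=\bar H_Y(x)$ for some $x\in[0,\beta)$, then $k\,\ell(\gamma)\ge h_Y(x)$.*

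*Proof.* First let $\gamma(y)=y+d(y)$ be an increasing piecewise linear bijection of $\mathbb R$ with finitely many pieces, the two unbounded pieces having slope one. We turn it into a line of slope one without changing $m$ or increasing $\ell$.

Split $\mathbb R$ into the least possible number of intervals on which $d$ is monotone. Among them choose an interval $\Delta$ on which $d$ has the least oscillation, and let $d(\Delta)=[c_0,c_1]$. For $c\in[c_0,c_1]$ define $d_c$ as follows:

- $d_c=c$ on $\Delta$;
- $d_c=\min(d,c)$ on the neighbouring interval that meets $\Delta$ at level $c_1$, if there is one;
- $d_c=\max(d,c)$ on the neighbouring interval that meets $\Delta$ at level $c_0$, if there is one;
- $d_c=d$ elsewhere.

By the choice of $\Delta$, the function $d_c$ is continuous. It is either constant or has fewer intervals of monotonicity than $d$. Put $\gamma_c(y)=y+d_c(y)$. Since $\gamma_{c_0}\le\gamma\le\gamma_{c_1}$, we can choose $c$ with $m(\gamma_c)=m(\gamma)$. Take $y_0\in\Delta$ with $d(y_0)=c$.

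Suppose $d$ decreases on $\Delta$. The variables $\xi=G(\gamma(Y_*))$ and $\xi_c=G(\gamma_c(Y_*))$ have equal means. With $u_0=G(\gamma(y_0))$, we always have
$$\xi_c\le\xi\le u_0\quad\text{or}\quad u_0\le\xi\le\xi_c .$$
If $0<u_0<1$ and $s$ is a supergradient of $J$ at $u_0$, then $J(\xi)-J(\xi_c)\ge s(\xi-\xi_c)$. If $u_0\in\{0,1\}$, then $\xi=\xi_c$ a.s. In both cases, taking expectations gives
$$\int g(\gamma)g_*\,dy\ge\int g(\gamma_c)g_*\,dy .$$
If $d$ increases on $\Delta$, the same argument with $G_*(\gamma^{-1}(Y))$ and $J_*$ gives
$$\int g(\gamma)g_*\gamma'\,dy\ge\int g(\gamma_c)g_*\gamma_c'\,dy .$$
Since $\gamma_c'=1$ wherever $\gamma_c\ne\gamma$, either inequality implies $\ell(\gamma)\ge\ell(\gamma_c)$. After finitely many steps we reach a line.

Now let $\gamma$ be as in the statement. Restrict it to $[0,y_1]$, $y_1<\alpha$, and continue it in both directions with slope one. This changes $m$ by at most $\bar G(\gamma(y_1))$ and increases $\ell$ by at most $\bar G(\gamma(y_1))\sup g_*$. Both errors vanish as $y_1\uparrow\alpha$.

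On $[0,y_1]$ the piecewise linear interpolants of $\gamma$ converge uniformly, and their derivatives converge in $L^1$. Hence their values of $m$ and $\ell$ converge. Finally, the density of $Y-Y_*$ is continuous and is positive at $x$. So the intercepts of the resulting lines tend to $x$, and their values of $\ell$ tend to $h_Y(x)/k$. ∎

### 2.2 The monotone map between the two laws

In Sections 2.2–2.4 we assume that the plots coincide. Their common value $H_Y\circ G^{-1}$ is a homeomorphism of $[0,1]$. By monotonicity it follows that
$$H_Z=H_Y\circ\sigma\ \text{ on }[0,\omega),\qquad\text{where }\sigma=G^{-1}\circ Q,\quad\sigma(0)=0. \tag{3}$$
We have to show that $\sigma$ is linear. By (3), $\sigma=H_Y^{-1}\circ H_Z$ is locally absolutely continuous, and its derivative is a.e. equal to
$$r(t):=\frac{h_Z(t)}{h_Y(\sigma(t))},\qquad 0\le t<\omega .$$
This function is defined everywhere and is lower semicontinuous. On $(0,\omega)$ we use the versions $q=r\cdot g\circ\sigma$ and $q_*=r\cdot g_*\circ\sigma$.

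The function $r$ is positive everywhere. Indeed, $r>0$ on some $[0,\varepsilon)$. Hence $\sigma>0$ on $(0,\omega)$ and $q_*>0$ on $(0,\varepsilon)$. If $t>0$ and $r(t)>0$, then $q>0$ near $t$, and (2) gives $r>0$ on $(t-\varepsilon,t]\cap[0,\omega)$. Such points $t$ exist arbitrarily close to $\omega$, which proves the claim.

Consequently $r$ is bounded away from zero on compact subsets of $[0,\omega)$, and $\sigma$ is a homeomorphism onto $[0,\beta)$ with a locally Lipschitz inverse.

For $t\in[0,\omega)$, let $W=W_t$ have the law of $Z-t$ given $Z>t$, and put
$$V=\sigma(W),\qquad R=\sigma(t+W)-\sigma(t).$$
Then $R$ has the law of $Y-x$ given $Y>x$, where $x=\sigma(t)$.

**Lemma 2.** *For every $t\in[0,\omega)$,*
$$\mathbb E\,G_*(V)=\mathbb E\,G_*(R)=:\kappa(t), \tag{4}$$
$$\mathbb E\,[r(W)g_*(V)]=r(t)\,\mathbb E\,g_*(R), \tag{5}$$
$$\mathbb E\,\frac{r(W)g_*(V)}{\min\{r(W),r(t+W)\}}\ge\mathbb E\,g_*(R). \tag{6}$$

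*Proof.* By (2),
$$\bar H_Z(t)=k\bar Q(t)\,\mathbb E\,Q_*(W),\qquad h_Z(t)=k\bar Q(t)\,\mathbb E\,q_*(W),$$
and likewise for $Y$ at $x$. Since $\bar Q(t)=\bar G(x)$, we obtain (4) and (5).

Next apply Lemma 1 to $\gamma(y)=\sigma(t+\sigma^{-1}(y))$. Here $k\,m(\gamma)=\bar H_Z(t)=\bar H_Y(x)$. The substitution $y=\sigma(z)$ gives
$$\ell(\gamma)=\int_0^{\omega-t}g(\sigma(t+z))\,g_*(\sigma(z))\max\{r(z),r(t+z)\}\,dz .$$
This is $\bar Q(t)$ times the left side of (6), while $h_Y(x)/k$ is $\bar Q(t)$ times the right side. ∎

### 2.3 Estimates near the right endpoint

The infimum of $r$ might be approached only as $t\to\omega$, where $\kappa=\kappa(t)$ may tend to zero. To handle this, introduce the events
$$B(z)=\{G_*(V)\ge\kappa/2,\ W\le z\},\qquad 0<z<\omega .$$
The letter $C$ denotes constants that do not depend on $t$.

**Lemma 3.** *Fix $t_0\in(0,\omega)$. Uniformly in $t\in[t_0,\omega)$:*

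(a) $\mathbb E\,G_*(V)^2\le C\kappa^2$ *and* $\mathbb E\,G_*(R)^2\le C\kappa^2$;

(b) $\mathbb P(W>z)\to0$ *as* $z\uparrow\omega$;

(c) $\mathbb P(B(z_0))\ge p$ *for some fixed $z_0<\omega$ and $p>0$;*

(d) $g_*(V)\ge\frac12(1-Q_*(z))\,\mathbb E\,g_*(R)$ *on* $B(z)$.

*Proof.* We first transfer (1) to $Q_*$. For $s>0$ put $\mu_j=Q(js)-Q((j-1)s)$ and $\Sigma=\sum_{j\ge1}\mu_j^2Q(js)^{k-2}$. If the first two observations lie in $((j-1)s,js]$ and the others do not exceed $js$, the top spacing is at most $s$. Thus $H_Z(s)\ge\Sigma$. Summing over the position of the second largest observation gives
$$H_Z(2s)\le k(k-1)\sum_j(\mu_j+\mu_{j+1}+\mu_{j+2})\mu_jQ(js)^{k-2}\le3k(k-1)\Sigma .$$
Since $H_Y(y)\sim h_Y(0)y$ as $y\to0$, relation (3) yields $\sigma(2s)\le C\sigma(s)$ for small $s$. By (1), $Q_*(2s)\le CQ_*(s)$ for small $s$, and therefore for all $s>0$. Hence, for some $\rho$,
$$Q_*(js)\le Cj^\rho Q_*(s),\qquad j\ge1,\ s>0. \tag{7}$$

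The hazard rate of $Y$ is nondecreasing, so $\kappa$ is nonincreasing. Also $\kappa(0)=1/k\le1/2$. Define $a=a(t)\le a(0)$ by $Q_*(a)=\frac32\kappa(t)$. For $s\in[t,\omega)$,
$$\kappa(t)\ge\kappa(s)=\mathbb E\,Q_*(W_s)\ge\tfrac32\kappa(t)\,\mathbb P(W_s>a).$$
Applying this at $s=t,t+a,\dots$, we get
$$\mathbb P(W>ja)\le(2/3)^j. \tag{8}$$

As $G_*(V)=Q_*(W)$, the first bound in (a) follows from (7) and (8). The second is its special case $Z=Y$.

If $\omega=\infty$, (b) follows from (8). If $\omega<\infty$, it follows from $W\le\omega-t_0$.

By (a), (b) and the Cauchy–Schwarz inequality, we can choose $z_0$ with $\mathbb E[G_*(V);W>z_0]\le\kappa/4$. Then (4) gives $\mathbb E[G_*(V);B(z_0)]\ge\kappa/4$, and the Cauchy–Schwarz inequality gives (c).

On $B(z)$ we have $\kappa/2\le G_*(V)\le Q_*(z)$. Since $J_*$ is concave and nonnegative,
$$g_*(V)=J_*(G_*(V))\ge\min\{\tfrac12,1-Q_*(z)\}\,J_*(\kappa).$$
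By (4) and Jensen's inequality, $J_*(\kappa)\ge\mathbb E\,g_*(R)$. This proves (d). ∎

### 2.4 Proof of Theorem 1

By (5) and Lemma 3(c),(d),
$$r(t)\ge\tfrac p2\,(1-Q_*(z_0))\min_{[0,z_0]}r,\qquad t\ge t_0 .$$
Thus $0<\inf r<\infty$. Multiplying $Z$ by a constant, we may assume that $\inf r=1$.

Put $\delta=1-1/r$, a lower semicontinuous function with values in $[0,1]$. Subtract (6) from (5), and use $r\ge1$ and $\min(\delta_1,\delta_2)\ge\delta_1\delta_2$. This gives
$$\mathbb E\,[g_*(V)\,\delta(W)\,\delta(t+W)]\le(r(t)-1)\,\mathbb E\,g_*(R). \tag{9}$$
There are three cases.

**Case 1: $r(0)=1$.** Then (9) with $t=0$ gives $\delta=0$ a.e. Hence $\sigma(z)=z$ and $Q=G$, as required.

**Case 2: $r(0)>1$, and $r(t)=1$ for some $t>0$.** By (9), $\delta(z)\delta(t+z)=0$ for a.e. $z\in(0,\omega-t)$. Now $\delta>0$ on some $[0,\varepsilon)$, and the set $\{\delta=0\}$ is closed in $[0,\omega)$. So $\delta=0$ on $[t,t+\varepsilon]\cap[0,\omega)$. Repeating the argument, we get $\delta=0$ on $[t,\omega)$. At the point $t$ we then have $R=W<V$ a.s., which contradicts (4).

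**Case 3: $r>1$ everywhere.** Then $\delta$ is bounded away from zero on compact subsets of $[0,\omega)$, and there are $t_n\to\omega$ with $r(t_n)\to1$. At $t=t_n$, inequality (9) and Lemma 3(d) give $\mathbb E[\delta(t_n+W);B(z)]\to0$ for each $z<\omega$. By Lemma 3(b),
$$\mathbb E\,[\delta(t_n+W);\,G_*(V)\ge\kappa/2]\to0 .$$
The event here has the form $\{t_n+W\ge s_n\}$ and has probability at least $p$. Therefore $s_n\in[t_n,\omega)$ and
$$\mathbb E\,[\delta(Z)\mid Z>s_n]\to0. \tag{10}$$

From now on $W,V,R,\kappa$ and $B(z)$ refer to $t=s_n$. Put $x_n=\sigma(s_n)$ and $\lambda_n=g(x_n)/\bar G(x_n)$. For $z\ge s_n$, monotonicity of the hazard rate gives $\lambda_n\bar Q(z)\le g(\sigma(z))$, and the right side equals $q(z)/r(z)$ a.e. Hence
$$\lambda_n\mathbb E(R-W)=\frac{\lambda_n}{\bar Q(s_n)}\int_{s_n}^\omega(r(z)-1)\bar Q(z)\,dz\le\mathbb E\,[\delta(Z)\mid Z>s_n],$$
which tends to zero by (10).

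The variable $\lambda_nR$ has density $g(x_n+y/\lambda_n)/g(x_n)$, $y>0$. By log-concavity this is at most $\sup g/g(\sigma(t_0))$ for large $n$. Since $W\le R$, we conclude that
$$W/R\to1\quad\text{in probability}. \tag{11}$$

For each $z<\omega$ there is $\eta(z)>0$ such that $V\ge(1+\eta(z))W$ whenever $W\le z$. Together with (11) and Lemma 3(b), this gives $\mathbb P(V<R)\to0$. By Lemma 3(a),
$$\mathbb E\,(G_*(R)-G_*(V))^+=o(\kappa). \tag{12}$$
Moreover, for some fixed $\eta\in(0,1)$, the event $B(z_0)\cap\{R\le(1-\eta)V\}$ has probability at least $p-o(1)$.

Put $v_0=\sigma(z_0)<\beta$. For $0<y\le y'\le v_0$, log-concavity gives $g_*(y')\ge\min\{g_*(y),g_*(v_0)\}$, so $g_*(y)\le Cg_*(y')$. Thus, for $0<v\le v_0$,
$$G_*((1-\eta)v)\le\frac C\eta\,\big[G_*(v)-G_*((1-\eta)v)\big].$$
So the bracket is at least $\eta'G_*(v)$ for a fixed $\eta'>0$. Applying this with $v=V$ on the event just described, we obtain
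$$\mathbb E\,(G_*(V)-G_*(R))^+\ge(p-o(1))\,\eta'\kappa/2 .$$
Together with (12), this contradicts (4).

Only Case 1 can occur, so $\tilde F\sim F$. The converse is immediate. ∎

### 2.5 Role of the assumptions

Neither condition in the definition of $\mathcal L$ can simply be omitted.

Every law in $\mathcal A$ concentrated on $[2,4]$ has $\varphi_k\equiv1$. Many such laws have a log-concave $g$, but none satisfies (1).

Next let $Y=a\epsilon+U$, where $a>2$, $\epsilon$ is Bernoulli$(1/2)$, and $U$ is independent of $\epsilon$ and uniform on $[0,1]$. Here (1) holds. The signs of $Y_1-Y_2$ and $Y_1-Y_2-Y_3$ do not depend on $a$, so these inequivalent laws have the same plot for every $k$.

## 3 Integral statistics $I_n^{(k)}$

Let $M\subset\{2,3,\dots\}$. We need two classical facts; see [5, Ch. 4] and [6]. If $\sum_{k\in M}1/k=\infty$, the linear span of the powers $u^{k-2}$, $k\in M$, is dense in $L^2(0,1)$ (Müntz). If the sum is finite, this span is not dense in $C[a,b]$ for any $0<a<b$ (Clarkson–Erdős).

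**Theorem 2.** (a) *Let $\sum_{k\in M}1/k=\infty$, $F\in\mathcal L$ and $\tilde F\in\mathcal A$. If $b_k(\tilde F)=b_k(F)$ for all $k\in M$, then $\tilde F\sim F$.*

(b) *Let $\sum_{k\in M}1/k<\infty$. Then there is $F\in\mathcal A\setminus\mathcal P$ with a positive continuous density such that $b_k(F)=0$ for all $k\in M$.*

*Proof.* For any $F\in\mathcal A$, let $Y,Y',Y_*$ be independent with d.f.'s $G,G,G^{k-1}$, where $G(y)=F(e^y)$. Then
$$\tfrac12-b_k(F)=k\,\mathbb P(Y-Y_*>Y')=k\,\mathbb P(Y-Y'>Y_*)=\binom k2\int_0^1(1-\varphi_2(u;F))\,u^{k-2}du .$$
Equivalently,
$$b_k(F)=\binom k2\int_0^1(\varphi_2(u;F)-u)\,u^{k-2}\,du. \tag{13}$$
So the limits of all the integral statistics are moments of a single plot.

In case (a), Müntz's theorem gives $\varphi_2(\cdot\,;\tilde F)=\varphi_2(\cdot\,;F)$ a.e. Both functions are monotone and the second is continuous, so they agree everywhere. Theorem 1 applies.

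In case (b), there is a nonzero signed measure on $[1/3,1/2]$ that annihilates all $u^{k-2}$, $k\in M$. Its multiplicative convolution with a sufficiently narrow smooth bump at $1$ is a smooth function $\chi\not\equiv0$, supported in $[1/4,3/4]$, with the same property. By (13), it is enough to find $F$ with $\varphi_2(u;F)=u+\varepsilon\chi(u)$ for some $\varepsilon\ne0$.

Let $\mathcal V$ be the Banach space of $C^1$ functions $v$ on $[0,\infty)$ that vanish at $0$ and are constant on $[2,\infty)$, with norm $\sup|v'|$. We seek $\bar G(t)=e^{-t}(1+v(t))$. By (2), the required identity is $\Gamma(v,\varepsilon)=0$, where
$$\Gamma(v,\varepsilon)(t)=2\int_0^\infty(1+v(t+y))(1+v(y)-v'(y))e^{-2y}dy-1-v(t)+\varepsilon e^t\chi(G(t)).$$
This expression vanishes at $t=0$. For small $v$ it is constant on $[2,\infty)$, because $G>3/4$ there. Thus $\Gamma$ is a $C^1$ map from a neighbourhood of zero in $\mathcal V\times\mathbb R$ to $\mathcal V$, and $\Gamma(0,0)=0$.

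The derivative of $\Gamma$ in $v$ at zero is
$$Lv(t)=2\int_0^\infty\big(v(t+y)+v(y)-v'(y)\big)e^{-2y}dy-v(t). \tag{14}$$
On $[0,2]$ we have
$$(Lv)'(t)=2\int_t^2e^{-2(y-t)}v'(y)\,dy-v'(t).$$
This is a Volterra operator minus the identity, applied to $v'$, so $L$ is invertible on $\mathcal V$. The implicit function theorem gives a small solution $v$ for each small $\varepsilon$. The density $e^{-t}(1+v-v')$ is then positive and continuous. ∎

## 4 Combined statistic $T_n$

### 4.1 Exact slopes and the Kullback–Leibler bound

Let $p_n$ be the attained level of a statistic whose large values are critical. Its exact slope at $F$ is the a.s. limit $c(F)$ of $-2n^{-1}\ln p_n$. Put
$$K(F)=\inf_{F_0\in\mathcal P}\mathrm{KL}(F\,\|\,F_0).$$
This quantity is the same for equivalent d.f.'s. The Bahadur–Raghavachari inequality [2], [16] states that, for any statistic,
$$\limsup_{n\to\infty}\,(-2n^{-1}\ln p_n)\le2K(F)\quad\text{a.s. under }F. \tag{15}$$

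Taken one at a time, $I_n^{(k)}$ and $D_n^{(k)}$ can be far from this bound. Both take their largest possible values when the whole sample lies in $(2,4)$, and for $\lambda=1$ this event has probability $4^{-n}$. So their slopes never exceed $2\ln4$, whatever $k$ is. On the other hand, for the log-Weibull alternative $F_\theta(x)=1-e^{-(\ln x)^{1+\theta}}$ we have
$$K(F_\theta)=\ln\Gamma\Big(\frac1{1+\theta}\Big)-\frac{\mathbf C\,\theta}{1+\theta}\to\infty,\qquad\theta\to\infty,$$
where $\Gamma$ now denotes the gamma function and $\mathbf C$ is Euler's constant.

### 4.2 Bahadur optimality of $T_n$

Let $\sum_{k\in M}1/k=\infty$, and put $I_n^{(k)}=0$ for $k>n$. Define
$$T_n=\inf\Big\{K(F):\ F\in\mathcal A,\ \sum_{k\in M}2^{-k}\big|b_k(F)-I_n^{(k)}\big|\le(\ln n)^{-1/2}\Big\},$$
with $\inf\emptyset=\infty$. The null distribution of $T_n$ does not depend on $\lambda$.

Optimal tests based on the whole sample are classical [8], [19], and the idea of minimizing the divergence over a neighbourhood comes from Zeitouni and Gutman [21]. The point here is that $T_n$ sees the data only through Volkova's integral statistics.

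**Theorem 3.** *For every $F\in\mathcal L\setminus\mathcal P$, the exact slope of $T_n$ is $c_T(F)=2K(F)$.*

*Proof.* We first show that, under $H_0$,
$$\limsup_{n\to\infty}n^{-1}\ln\mathbb P(T_n\ge a)\le-a,\qquad a>0. \tag{16}$$
Take $\lambda=1$ and $N=\lfloor n^{1/3}\rfloor$. Divide $(0,\infty)$ into $N^2$ cells of length $1/N$ and the cell $(N,\infty)$. Their standard exponential probabilities $\pi_j$ are at most $1/N$. Let $\nu_j$ be the relative frequencies of the values $\ln X_i$, and put $\hat K=\sum_j\nu_j\ln(\nu_j/\pi_j)$. Each frequency vector has probability at most $e^{-n\hat K}$, so
$$\mathbb P(\hat K\ge a)\le(n+1)^{N^2+1}e^{-na}=e^{-na+o(n)}. \tag{17}$$

Let $\hat F\in\mathcal A$ be the law which, on the logarithmic scale, gives mass $\nu_j$ to cell $j$ and has the null conditional law in each cell. Then $K(\hat F)\le\hat K$. If $\hat K<a$, merging all cells but one shows that
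$$\nu:=\max_j\nu_j\le\frac{a+\ln2}{\ln N}.$$

Draw $k+1$ values with replacement from $\ln X_1,\dots,\ln X_n$. Up to an error of at most $k^2/n$, the number $I_n^{(k)}+\frac12$ is the probability that the top spacing of the first $k$ values is less than the last value. Redrawing each value from the null conditional law in its cell turns this probability into $b_k(\hat F)+\frac12$. The comparison can change only if some value is in the unbounded cell, or if the last value is within $3/N$ of the spacing. Therefore
$$\big|b_k(\hat F)-I_n^{(k)}\big|\le k^2/n+(k+8)\nu ,$$
and this bound is trivial for $k>n$.

Thus, on $\{\hat K<a\}$, the weighted sum in the definition of $T_n$ is $O(1/\ln n)$ at $\hat F$. For all large $n$ it follows that $\hat K<a$ implies $T_n<a$. Now (17) gives (16).

Next let the sample come from $F\in\mathcal L\setminus\mathcal P$. Almost surely $I_n^{(k)}\to b_k(F)$ for all $k$. We claim that $\liminf T_n\ge K(F)$ on this event.

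Otherwise there are $a<K(F)$ and $F^{(j)}\in\mathcal A$ with $K(F^{(j)})<a$ and $b_k(F^{(j)})\to b_k(F)$ for $k\in M$. After power transformations we may assume that $\mathrm{KL}(F^{(j)}\|F_0)\le a$, where $F_0(x)=1-1/x$. Level sets of the divergence are weakly compact. So a subsequence converges weakly to some $\tilde F$ with $\mathrm{KL}(\tilde F\|F_0)\le a$, and in particular $\tilde F\in\mathcal A$.

The boundary of the set $\{x_{(k,k)}/x_{(k-1,k)}<x_{k+1}\}$ has Lebesgue measure zero. Hence $b_k(\tilde F)=b_k(F)$ for $k\in M$. Theorem 2 gives $\tilde F\sim F$, so $K(F)=K(\tilde F)\le a$, a contradiction.

By the claim and (16), $\liminf(-n^{-1}\ln p_n)\ge K(F)$ a.s. The reverse inequality is (15). ∎

## 5 Local asymptotic optimality of linear combinations

Near the null hypothesis log-concavity is not needed. Let $\psi_k$ be the projection of the kernel of $I_n^{(k)}$, as in [20].

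**Theorem 4.** *If $\sum_{k\in M}1/k=\infty$, the closed linear span of $\{\psi_k:k\in M\}$ in $L^2([1,\infty),x^{-2}dx)$ is the orthogonal complement of $\{1,\ln x\}$.*

*Proof.* Let $Y$ be standard exponential, and let $s(Y)$ be centered and square integrable. Put $v(t)=\mathbb E[s(Y)\mid Y>t]$. Then $v-v'=s$ a.e. and $|v(t)|\le\|s\|e^{t/2}$.

For bounded $s$, differentiate (13) at $\theta=0$ along the densities $e^{-y}(1+\theta s(y))$. With $L$ given by (14), this yields
$$(k+1)\,\mathbb E\,\psi_k(e^Y)s(Y)=-\binom k2\int_0^\infty e^{-2t}Lv(t)\,(1-e^{-t})^{k-2}dt .$$
Both sides are continuous in $s\in L^2$, so boundedness may be dropped. The function $e^{-t}Lv(t)$ is bounded. By Müntz's theorem, $s$ is therefore orthogonal to all $\psi_k$, $k\in M$, iff $Lv=0$.

Put $w(t)=2\int_0^\infty v(t+y)e^{-2y}dy$, so that $w'=2(w-v)$. If $Lv=0$, then $w-v$ is constant. Hence $w$ and $v$ are linear, and $s(y)$ is a multiple of $y-1$. Conversely, such an $s$ gives $Lv=0$. Since the $\psi_k$ are centered, the theorem follows. ∎

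For the regular alternatives considered in [20], the computation of its Section 4.1 applies to any finite sum $\sum a_kI_n^{(k)}$ with nonzero projection. The local efficiency of this sum is the squared correlation between $\sum(k+1)a_k\psi_k$ and the score with its component along $\ln x-1$ removed. By Theorem 4, this efficiency can be made arbitrarily close to one. Table 1 compares our results with the best single-order values reported in [20].

**Table 1.** Bahadur efficiencies (local, except in the last column).

| Alternative | Best $D_n^{(k)}$ | Best $I_n^{(k)}$ | Supremum over finite sums | $T_n$ |
|---|---|---|---|---|
| Ley–Paindaveine 1 | 0.674 | 0.930 | 1 | 1 for all $\theta>0$ |
| Ley–Paindaveine 2 | 0.790 | 0.961 | 1 | not covered by Theorem 3 |
| log-Weibull | 0.472 | 0.821 | 1 | 1 for all $\theta>0$ |

## 6 Conclusion

The characterization behind Volkova's tests extends from the Pareto family to every law in $\mathcal L$: each is determined, up to a power, by its own P–P plot. The integral statistics retain this information exactly when their orders satisfy the Müntz condition. In that case they yield a test that is Bahadur optimal throughout $\mathcal L$. This test involves an infinite-dimensional minimization, and we make no claim about its behaviour in small samples.

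We do not know whether (1) can be weakened to $G(y)>0$ for all $y>0$, or whether positivity of the density can replace log-concavity.
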